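# Safe exploration cannot be both memory-light and sample-optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lightweight algorithms for safe exploration keep a table with one entry per state. We prove that giving up this table costs samples, even when the dynamics are known and reversible, the measurements are exact, and computation is free. In a grid world with $n$ states and a Lipschitz safety constraint, an agent with a table safely reaches a known goal in $O(n)$ steps. Every agent with $M\ge\log_2 n$ bits of memory needs $n^{1+\Omega(1/\log M)}$ steps. Linear time therefore requires polynomial memory, and polylogarithmic memory loses more than any polylogarithmic factor. The proof also gives what is, to our knowledge, the first superlinear time–memory bound for walking through an undirected graph whose vertex names are visible.

## I. INTRODUCTION

Consider a drone that must cross a cave. It can fly at a few altitudes, always knows where it is, and can undo every move. It learns where flight is safe only by measuring along the way. If it can store a map, it needs time proportional to the size of the cave. Can a drone with too little memory for a map be equally fast?

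Murali, Deka and Baumann [1] study safe exploration of Markov decision processes (MDPs) under limited onboard resources. They replace Gaussian process inference by a Nadaraya–Watson estimator with constant-time updates, which they achieve by storing statistics for every state. They also observe a loss of sample efficiency. This leaves open whether saving resources must cost samples, or whether a better algorithm could avoid the loss.

We show that for memory the cost is unavoidable.

#### 1) Contributions

- We prove that safely reaching a goal with $M$ bits takes $n^{1+\Omega(1/\log M)}$ steps on a grid of thickness five (Theorem 1). The agent may have a clock, unlimited randomness and an arbitrarily large program.
- We deduce that an overhead factor $\Delta$ over linear time requires $n^{\Omega(1/\log\Delta)}$ bits, apart from an additive $O(\log n)$ (Corollary 1).
- We obtain the same bound for a walker in a bounded-degree undirected graph with visible vertex names (Corollary 2).

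The main new ingredient is an obstruction to dividing work among visits that cannot remember one another (Lemma 1).

#### 2) Related work

Safe exploration by expanding a certified set was introduced for bandits in [2] and extended to MDPs in [3], [4]. These algorithms retain their data or statistics for all states. Memory limits have been studied for unconstrained bandits [5], [6], where the learner need not find a safe route to an arm.

A random walk explores a bounded-degree undirected graph in quadratic time with logarithmic memory [7]. Kosowski [8] decides connectivity in time $\tilde O(n^2/M)$ on such graphs with $M$ bits, and raises the question of near-linear time with polylogarithmic memory. We rule this out for algorithms that walk from the source.

The closest lower bounds concern automata that cannot read vertex names. Beame et al. [9] prove superlinear bounds for deterministic walking automata. Edmonds [10] proves a bound of $n^{1+\Omega(1/\log\log n)}$ for randomized jumping automata with $o(\log n/\log\log n)$ pebbles. These results do not apply to an MDP. An agent that observes its state can simulate about $M/\log n$ pebbles, and it can hash states to make consistent random choices. Strong bounds with visible names are known for directed graphs [11].

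We borrow from [10] the idea of recursively replacing edges by chains of gadgets. The union bound over memory contents at the start of a time block goes back to Borodin and Cook [12], and the two-layer layout is standard in circuit design [13]. The only external results used in the proofs are the inequalities of Hoeffding and Azuma.

## II. PROBLEM SETTING

The state space is
$$\mathcal S=\{0,\dots,N-1\}^2\times\{0,\dots,4\},\qquad n=|\mathcal S|=5N^2 .$$
An action either keeps the state or changes one coordinate by one. The agent starts at $s_0=(0,0,0)$. The reward is the indicator of a known goal $s^*$. A state $s$ is safe if $g(s)\ge h:=-1/4$, where the *terrain* $g:\mathcal S\to\mathbb R$ is unknown.

**Assumption 1.** The terrain is $1$-Lipschitz in the Euclidean norm, and some path from $s_0$ to $s^*$ has $g\ge1$ throughout.

Each state on this path certifies its neighbours with margin $1/4$. The goal is therefore safely reachable and returnable in the sense of [1], [3].

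**Assumption 2.** The agent has a memory $m_t\in\{0,1\}^M$ and acts by
$$(a_t,m_{t+1})=\Phi\big(t,s_t,m_t,g(s_t),\zeta\big).$$
Here $\Phi$ is an arbitrary measurable function, and $\zeta$ is an arbitrary random variable independent of $g$, which also determines $m_0$.

The state, the clock and the random tape $\zeta$ are not charged to the memory. Each step yields one exact measurement. Since $\zeta$ can simulate noise, our lower bound also holds for noisy measurements.

The benchmark is an agent with a table. All neighbours of a state with $g\ge1$ are safe, so the agent can test each by stepping there and back. Depth-first search of $\{g\ge1\}$ thus reaches $s^*$ safely in $O(n)$ steps, with $O(n)$ bits and constant work per step. With a fixed level of sub-Gaussian noise, it estimates $g$ to accuracy $1/8$ and accepts estimates of at least $7/8$. This multiplies the time by $O(\log(n/\delta))$ for failure probability $\delta$.

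## III. A TIME–MEMORY LOWER BOUND

A searcher with unlimited memory can find a hidden exit in any maze of total length $W$ at expected cost at most $W$ [14]. We construct a random maze, the *gadget*, in which a searcher with little memory pays a constant factor more than $W$. Substituting gadgets into their own edges then multiplies these factors. All proofs are in Section V.

### A. The gadget

Fix integers $d\ge9$ and $k$. The gadget has a *centre* with $P=32k$ edges of length $d$, called *roads*. It also has $2k$ *hubs*, each with $d$ edges of length $1$, called *spokes*. The far end of a road or spoke is its *tip*. The hubs are grouped in pairs, called *sites*. The total length is
$$W=Pd+2dk=34dk .$$

All of this is known. The unknown *wiring* pairs some edges and identifies their tips. It is drawn in two stages.

1. Independently in each site, mark nine uniformly random spokes at each hub, and choose a *pattern* on the marked spokes uniformly at random. A pattern consists of one or two disjoint *links*, each pairing a spoke of one hub with a spoke of the other, and a nonempty set of *entrances* among the unlinked spokes. The resulting links and entrances form the *content* of the site.
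2. Pair the entrances of all sites with distinct roads, uniformly at random.

The gadget is connected. An unpaired edge is *free*. A site has at most $16$ entrances and at least $2d-18$ free spokes, and at least half of the roads are free.

Let $\pi$ be the distribution that spreads mass $32/34$ uniformly over the free road tips and mass $2/34$ uniformly over the free spoke tips.

### B. Dividing the work in a site

A *tactic* is a deterministic rule for one visit to a site. It is told the entrance through which it arrives. It then *probes* other spokes one at a time, each at a hub it has reached, and it may stop at any time. A probe reveals whether the spoke is free, an entrance, or linked. In the last case it also reveals the partner spoke, and the other hub is reached. Repeated probes are ignored.

Let $\nu$ be a distribution over tactics, $X$ a content, and $p$ a free spoke. With $A,B$ drawn independently from $\nu$, and with $a,b$ ranging over the entrances, define
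$$F_\nu(X,p)=\sum_a\mathbb P\big(A\text{, entering at }a\text{, probes }p\big),\tag{1}$$
$$G_\nu(X,p)=\sum_{a\ne b}\mathbb P\left(\begin{array}{l}A\text{, entering at }a\text{, probes }p\text{ but not }b,\text{ and}\\ B\text{, entering at }b\text{, probes }p\text{ before any other entrance}\end{array}\right).\tag{2}$$

If every entrance is used once, then $F_\nu=1$ says that $p$ is probed once on average. The quantity $G_\nu$ counts a particular kind of repeated work. The requirement that $A$ not probe $b$ will ensure that the first visitor has not learned which road leads to $b$.

**Lemma 1.** *There is an absolute constant $c_1>0$ such that, for all $d\ge9$ and all $\nu$,*
$$\mathbb E_X\,\frac1d\sum_{p\text{ free}}\Big[(F_\nu(X,p)-1)^2+G_\nu(X,p)\Big]\ge c_1 .$$

With one link, the visitors can divide the work perfectly by following the wall until they meet another entrance. The proof shows that perfect division forces wall following, and that a second link splits the wall into two cycles.

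### C. Searching a gadget

A *walker* has a finite set $\Sigma$ of states. Each state specifies the next move, which traverses one edge in one direction. The following state is a function of the current state and, if the move ends at a tip, of the edge paired with it (or the fact that it is free). The following move must start where the current move ends. These rules are fixed before the wiring is drawn. A move costs the length of its edge.

For a tip $z$, let $H(z)$ be the cost paid until the walker first stands at $z$.

**Lemma 2.** *There are absolute constants $d$, $C_0$ and $\kappa\in(0,1/4]$ with the following property. Let $k$ be a multiple of $d$ with $k\ge C_0\log|\Sigma|$. With probability at least $1-\kappa$ over the wiring, simultaneously for all starting states,*
$$\mathbb E_{z\sim\pi}\min\{H(z),2W\}\ge(1+4\kappa)W .$$

From now on, $d$ and $\kappa$ are these constants, and $k=C_2dM$ for a sufficiently large absolute integer $C_2$. Thus $W=\Theta(M)$.

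### D. Chains of gadgets

A *chain* is a random graph with two terminals. A chain of level $0$ is a path.

A chain of level $j\ge1$ has *junctions* $0,\dots,W$ and $W$ independent gadgets. For gadget $i$, draw two tips independently from its distribution $\pi$. Join the first to junction $i-1$ and the second to junction $i$. Then replace every spoke by one chain of level $j-1$, and every road by $d$ such chains in series. All $W^2$ sub-chains are independent. The terminals lie in junctions $0$ and $W$.

We draw a level-$j$ chain as a subgraph of a two-layer grid of side $\ell_j$. Its terminals are the bottom-left and top-left corners of the lower layer. For even $\ell_0$, the level-$0$ chain is the serpentine path through all $\ell_0^2$ vertices of the lower layer.

For $j\ge1$, arrange the sub-chains in a $W\times W$ array. Separate and surround them by horizontal and vertical channels of width $w=4W^2$, so that
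$$\ell_j=W\ell_{j-1}+(W+1)w.\tag{3}$$

There are at most $w$ centres, hubs, tips, junctions and joints inside roads. Give them distinct numbers in $\{1,\dots,w\}$, with $1$ and $w$ assigned to junctions $0$ and $W$. Object number $i$ is represented by a connected *net*, consisting of:

- row $i$ of every horizontal channel, on the lower layer;
- column $i$ of every vertical channel, on the upper layer;
- the edges between the layers where these rows and columns cross.

Each terminal of a sub-chain is connected to its net by a path that runs left on the lower layer and rises at the net's column. Distinct nets are vertex-disjoint, and any two of them cross. We join two nets by adding the edge between the layers at one prescribed crossing. These *switches* are the only random edges. An observer in a net sees only the switches of that net.

An *automaton* is a deterministic machine whose configuration determines its vertex. In each step it sees the edges present at that vertex. It then halts, or passes to a configuration at the same vertex or an adjacent one. A *crossing* of a chain is a time interval in which it goes from one terminal to the other within the chain.

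**Lemma 3.** *Fix an automaton with at most $2^{5M}$ configurations and a chain of level $j\ge1$. With probability at least $1-2^{-2M}$, every crossing of the chain, from any configuration and in either direction, contains at least $(1+\kappa)W^2$ non-overlapping crossings of its sub-chains.*

### E. Main result

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds whenever $\log_2n\le M\le n^c$. There are a goal and a distribution over terrains satisfying Assumption 1 such that every agent with $M$ bits has probability at most $2^{-M}$ of reaching the goal, without a safety violation, within*
$$c\,n^{1+c/\log M}$$
*steps.*

The bound thus persists even for agents that accept a large risk of violation.

**Corollary 1.** *Let $n$ be large and $\Delta\ge2$. Suppose that, for every goal, an agent with $M$ bits reaches the goal safely within $\Delta n$ steps with probability at least $1/2$ on every terrain satisfying Assumption 1. Then*
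$$M+\lceil\log_2n\rceil\ge n^{\Omega(1/\log\Delta)} .$$

Linear time requires $n^{\Omega(1)}$ bits, and time $n\operatorname{polylog}n$ requires $n^{\Omega(1/\log\log n)}$ bits. Conversely, an agent with polylogarithmic memory needs $n^{1+\Omega(1/\log\log n)}$ steps.

**Corollary 2.** *The bound of Theorem 1 also holds for a randomized agent with $M$ bits that must walk to a given vertex of an unknown undirected graph with at most $n$ vertices and degree at most five. It holds even if the agent sees the names of its vertex and of all its neighbours.*

## IV. CONCLUSION

Memory and sample efficiency cannot both be optimal in safe exploration. The cause is neither noise, nor irreversibility, nor the choice of estimator. When a region has several safe entrances, an agent that forgets its earlier visits must repeat some work, and this loss compounds across scales.

The result has three limits. First, the constant $c$ comes from a compactness argument and is very small, so the theorem is asymptotic, and we prove no matching upper bound. Second, the proof charges for return trips, so it does not cover algorithms that jump to remembered states. Third, the construction needs corridors that pass over one another. Some such feature is necessary, since plane subdivisions can be traversed in $O(n\log n)$ time with constant extra storage [15].

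## V. PROOFS

### A. Proof of Lemma 1

**Reduction to $d=9$.** For $d=9$, contents are the same as patterns, and there are finitely many tactics. Let $\Psi(\nu)$ be the sum of the bracketed expression over all patterns and their free spokes. We show below that $\Psi(\nu)>0$ for every $\nu$. Since $\Psi$ is continuous on a simplex, it follows that $\Psi\ge c_0>0$.

For general $d$, condition on the marked spokes. All unmarked spokes are free, so deleting their probes turns a tactic into a tactic for $d=9$. Hence the expected sum of the bracket over the marked free spokes is at least $c_0/R$, where $R$ is the number of patterns. Given the content, each free spoke is marked with probability at most $9/d$. The lemma follows with $c_1=c_0/(9R)$.

Now let $d=9$ and suppose that $\Psi(\nu)=0$. Then $F_\nu\equiv1$ and $G_\nu\equiv0$. We consider only tactics in the support of $\nu$.

**Step 1: Tactics stop at the first other entrance.** Fix a set $\Lambda$ of one or two links, and let $D$ be the set of unlinked spokes. When $a$ is the only entrance, $F_\nu=1$ forces every tactic to probe all of $D\setminus\{a\}$. Call the resulting order a *run from $a$*. When there are further entrances, the tactic follows its run until it probes one of them.

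For $T\subseteq D$ with $|T|\ge2$ and $a,p\in T$, let $Q_T(a,p)$ be the probability that $p$ is the first element of $T\setminus\{a\}$ in the run from $a$. The rows of $Q_T$ sum to one. Applying $F_\nu=1$ with entrance set $T\setminus\{p\}$ gives $\sum_aQ_T(a,p)\le1$. Therefore every column sums to exactly one.

This equality leaves no probability for probing a free spoke after another entrance has been found. Nor can a tactic then probe a further entrance $b$, since it would make the same probe if $b$ were free. So every tactic stops probing $D$ at the first other entrance.

Applying $G_\nu=0$ with entrance set $\{a,b,e\}$ now gives:

> $(*)$ There are no distinct $a,b,e,p\in D$ such that some run from $a$ meets $p,e,b$ in this order, and some run from $b$ meets $p$ before both $a$ and $e$.

**Step 2: The first steps of runs form one cycle.** Put $Q=Q_D$, and write $a\to p$ if $Q(a,p)>0$. Comparing the sums of column $e$ in $Q_D$ and $Q_{D\setminus\{p\}}$ gives
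$$\sum_a\mathbb P(\text{the run from }a\text{ begins with }p,e)=Q(p,e).\tag{4}$$

Suppose that $a\to p$ and $b\to p$ with $a\ne b$. By $(*)$, every run from $a$ that begins with $p$ continues with $b$. Hence $p$ has at most two predecessors.

If $p$ has two, then (4) shows that its successors are the same two spokes. Both have $Q(p,\cdot)<1$, so each of them also has two predecessors. The spokes with two predecessors therefore form cycles of length at least three, with arrows in both directions.

Every other spoke has a single predecessor, whose arrow has weight one. These spokes form directed cycles. By (4), these also have length at least three, since a run from $a$ does not contain $a$.

Let $K_\Lambda$ be the undirected graph underlying the arrows. We have shown that it is a disjoint union of cycles.

Suppose that one of these cycles omits some $b\in D$. Take a run from $b$, and let $p$ be its first spoke on that cycle. Choose $a\to p$ and a run from $a$ that begins with $p,e$ for some $e$. By (4), $e$ is on the cycle. This contradicts $(*)$. Thus **$K_\Lambda$ is a single cycle through all of $D$.**

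**Step 3: The cycle is determined locally.** Let $\Lambda\subseteq\Lambda'$. An edge of $K_\Lambda$ whose endpoints are unlinked in $\Lambda'$ is also an edge of $K_{\Lambda'}$. Indeed, before the first spoke of its run, a tactic probes only spokes linked in $\Lambda$.

Write $a\Rightarrow p$ if some tactic entering at $a$ makes its very first probe at $p$. This relation stays within a hub and does not depend on $\Lambda$. It implies $a\to p$ whenever both spokes are unlinked.

We claim that at each hub the undirected graph underlying $\Rightarrow$ has a cycle of length at least three. Every spoke has an outgoing arrow, so this is clear unless $a\Rightarrow p\Rightarrow a$ for some $a,p$. In that case, suppose that a spoke $e$ of this hub had a unique target $e'$. Choose a single link avoiding $a,p,e,e'$. The cycle of Step 2 then has arrows in both directions, but $e$ has only one successor, which is impossible. So all degrees are at least two, and the claim follows.

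This cycle contains all nine spokes of the hub. Otherwise, linking an omitted spoke would leave a proper subcycle in $K_\Lambda$. Label the spokes of the two hubs along these cycles as $x_1,\dots,x_9$ and $y_1,\dots,y_9$, with indices modulo nine.

**Step 4: Two links split the cycle.** Suppose that the only link is $\{x_i,y_i\}$. Then $K_\Lambda$ contains the two paths obtained by deleting $x_i$ and $y_i$ from the hub cycles. Its remaining edges are
$$\{x_{i-1}y_{i-1},\ x_{i+1}y_{i+1}\}\qquad\text{or}\qquad\{x_{i-1}y_{i+1},\ x_{i+1}y_{i-1}\}.$$
Two of the indices $3,6,9$ give the same alternative. After a cyclic shift, they are $3$ and $6$.

Now use both of these links. By Step 3, $K_\Lambda$ contains the cycle $x_4x_5y_5y_4$ in the first case, and the cycle $x_4x_5y_7y_8y_9y_1y_2$ in the second. Since $|D|=14$, this contradicts Step 2. ∎

### B. Proof of Lemma 2

We choose a small absolute $\varepsilon$ with $1/\varepsilon$ an integer, and put $\eta=\varepsilon^3$. We then choose a large multiple $d\ge1/\eta$ of $1/\varepsilon$, and finally a large $C_0$. Constants in $O(\cdot)$ do not depend on these choices. Sums over $p$ range over all free spokes of the gadget.

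A *visit* begins with a move from the centre and ends with the next move to the centre. Within a site, probing a spoke means traversing it from its hub. Let $\Sigma_0$ be the set of states that begin visits.

**Step 1: Typical contents.** A *labelling* of a site assigns a road to each of its spokes. Fix $\sigma\in\Sigma_0$, a site, and a labelling. Suppose that the road taken in $\sigma$ leads to this site, and that every other entrance is reported to be paired with its label. The walker's behaviour is then a tactic. A uniformly random labelling thus associates a distribution over tactics with each state and site.

Define $F_\sigma(p)$ and $G_{\sigma\tau}(p)$ by (1) and (2), drawing $A$ from the distribution of $\sigma$ and $B$ from that of $\tau$. Put
$$\Theta(\sigma,\tau)=\frac1{dk}\sum_p\Big[(F_\sigma(p)-1)(F_\tau(p)-1)+G_{\sigma\tau}(p)\Big].$$

For fixed $\sigma,\tau$, this is an average of $k$ independent terms of size $O(1)$, one per site. By Hoeffding's inequality and a union bound, with probability at least $1-\kappa/2$, every $\Theta(\sigma,\tau)$ is within $c_1/2$ of its mean. Applying Lemma 1 to the mixed tactics in each site gives
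$$\mathbb E_{\sigma,\tau\sim\mu}\,\Theta(\sigma,\tau)\ge c_1/2\quad\text{for every distribution }\mu\text{ on }\Sigma_0,\tag{5}$$
where $\sigma$ and $\tau$ are independent. Fix contents satisfying (5).

**Step 2: Typical roads.** Add dummy elements to the set of entrances to obtain $P$ *slots*. The remaining randomness is a uniform bijection between roads and slots. Let $q\ge1/2$ be the fraction of dummy slots, which correspond to free roads.

For $\tau\in\Sigma_0$, we give each visit two scores:

- $\phi_\tau$ is $1/d$ times the sum of $F_\tau(p)-1$ over the free spokes it probes.
- $\psi_\tau$ is $1/d$ times the number of pairs $(b,p)$ of the following kind. The spoke $b$ is another entrance of the site and is not probed by the visit. The spoke $p$ is free and is probed by the visit. A visit from state $\tau$ entering at $b$ would probe $p$ before any other entrance.

The last condition does not depend on any labels. Both scores are at most $30$ in absolute value, and both vanish on a free road. For an *ideal* visit from $\sigma$, which has a uniform slot and a uniform labelling, their means are
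$$\bar\phi_\tau(\sigma)=\frac1{dP}\sum_p(F_\tau(p)-1)F_\sigma(p),\qquad \bar\psi_\tau(\sigma)=\frac1{dP}\sum_pG_{\sigma\tau}(p).\tag{6}$$

For $\rho\in\{\varepsilon,1/d\}$, an *itinerary of scale $\rho$* is specified by two states in $\Sigma_0$. It consists of $\rho P$ consecutive visits from the first state, followed by $\rho P$ consecutive visits from the second. If a visit never ends, cut it off after its last new probe and start the next visit from the same state.

Expose an itinerary in order. A road becomes *known* when it is taken, or when its entrance is probed. A visit is *fresh* if its road is not yet known. Each visit makes at most $16$ roads known. Given the history, the unknown roads are matched uniformly to the unknown slots.

Put $t=\varepsilon P$, and let $\sigma_s$ be the state that begins visit $s$. We claim that, with probability at least $1-\kappa/2$, all itineraries have the following properties. In (ii)–(iv), the scale is $\varepsilon$, and the two halves are denoted by $I$ and $J$.

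**(i)** An initial segment with $f$ fresh visits takes at most $qf+O(\rho^2P)$ distinct free roads.

**(ii)** At most $O(\varepsilon t)$ fresh visits enter a site that was entered earlier in the itinerary.

**(iii)** For every $\tau$ and each $\chi\in\{\phi_\tau,\psi_\tau\}$,
$$\sum_{s\in I\text{ fresh}}\big(\chi(s)-\bar\chi(\sigma_s)\big)=O(\varepsilon t).$$

**(iv)** For $u\in J$, let $Y_u$ be $1/d$ times the number of free spokes probed both by $u$ and during $I$. Let $r$ be the number of visits in the itinerary that enter a previously entered site. Then
$$\sum_{u\in J\text{ fresh}}Y_u\ \ge\ \frac1P\sum_{u\in J\text{ fresh}}\Big(\sum_{s\in I}\psi_{\sigma_u}(s)-60r\Big)-\varepsilon^2t .$$

We first check the conditional expectations. A free road is first taken in a fresh visit, and a fresh visit finds a free road with probability at most $q+O(\rho)$. It enters a previously entered site with probability $O(\rho)$. In a site not yet entered, the roads of the other entrances are sampled without replacement from the unknown roads. A fresh visit is therefore within total variation distance $O(\rho)$ of an ideal one. This gives the expectations in (i)–(iii).

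For (iv), consider $s\in I$ whose site has been entered by no other visit before $u$. All but $2r$ of the visits in $I$ that enter a site have this property. Every entrance $b$ counted in $\psi_{\sigma_u}(s)$ is still an unknown slot. So the fresh visit $u$ arrives at $b$ with probability at least $1/P$, and then it probes every $p$ counted together with $b$. These arrival events are disjoint, which gives the stated lower bound on the conditional mean of $Y_u$.

All increments are $O(1)$, and all allowed deviations are fixed positive multiples of $P$. By the maximal form of Azuma's inequality, each statement fails with probability at most $2e^{-c'k}$, where $c'>0$ depends only on $\varepsilon$ and $d$. There are $O(|\Sigma|^3)$ statements, so the claim holds for large $C_0$. Fix such a bijection.

**Step 3: The walker cannot save.** Fix any starting state. Let $\operatorname{cov}(x)$ be the $\pi$-mass of the tips reached at cost at most $x\le2W$. Before its first visit, the walker reaches mass $O(1/k)$.

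Suppose that by cost $x$ it has begun $v$ visits and made $m'$ probes of free spokes, counting repetitions, with $m$ distinct spokes among them. Every completed visit pays $2d$ on roads. Every probe of a free spoke must be undone by the next move. Hence
$$2dv+2m'\le x+2d+2.\tag{7}$$
In particular, $v\le2P$.

Cut the visits into pieces of length $P/d$ and apply (i). This shows that
$$\text{any }v'\le2P\text{ consecutive visits take at most }qv'+O(P/d)\text{ distinct free roads.}\tag{8}$$
The definition of $\pi$ and (7) now give
$$\operatorname{cov}(x)\le\frac{dv+m}{W}+O(1/d)\le\frac{x}{2W}-\frac{m'-m}{W}+O(1/d).\tag{9}$$

**Step 4: The walker must waste.** We claim that
$$\operatorname{cov}(2W)\le1-\eta.\tag{10}$$

Suppose otherwise, and take $x=2W$. The walker then reaches all but an $O(\eta)$ fraction of the free roads, and likewise of the free spokes. By (7)–(9),
$$v=(1+O(\eta))P,\qquad m'-m=O(\eta dP).\tag{11}$$
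Cut the first $P-t$ visits, all of which are completed, into *blocks* of $t$ visits. Let $\mu$ be the empirical distribution of the states that begin these visits. Any two distinct blocks $I,J$, in either order, form an itinerary.

By (8) and (11), the visits outside $I\cup J$ take at most $q(P-2t)+O(\eta P)$ free roads. So $I\cup J$ takes at least $2qt-O(\eta P)$ of them. By (i), all but $O(\varepsilon t)$ visits of this itinerary are fresh. By (ii), $r=O(\varepsilon t)$.

We now show that both parts of $\Theta$ have small averages under $\mu$.

Let $\bar F=\mathbb E_{\sigma\sim\mu}F_\sigma$, and let $V(p)$ count the visits in the blocks that probe $p$. Summing (iii) for $\phi_\tau$ over the blocks and using (6) gives
$$\frac1d\sum_p(F_\tau(p)-1)V(p)=\frac{1-\varepsilon}{d}\sum_p(F_\tau(p)-1)\bar F(p)+O(\varepsilon P).$$
Few spokes are missed or repeated, and each of the $O(\varepsilon P)$ discarded visits touches at most $2d$ spokes. So $\sum_p|V(p)-1|=O(\varepsilon dP)$. Consequently, for every $\tau$,
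$$\frac1{dk}\sum_p(F_\tau(p)-1)(\bar F(p)-1)=O(\varepsilon).\tag{12}$$

Next, fix distinct blocks $I,J$. Their common probes are repetitions, so (11) gives $\sum_{u\in J}Y_u=O(\eta P)$. On the other hand, (iv), together with (iii) for $\psi_{\sigma_u}$, gives
$$\sum_{u\in J}Y_u\ge\frac1P\sum_{s\in I}\sum_{u\in J}\bar\psi_{\sigma_u}(\sigma_s)-O(\varepsilon t^2/P).$$
The average of $\bar\psi_{\sigma_u}(\sigma_s)$ over $I\times J$ is therefore $O(\varepsilon+\eta/\varepsilon^2)=O(\varepsilon)$. Only an $O(\varepsilon)$ fraction of all pairs of visits lie in the same block. By (6),
$$\mathbb E_{\sigma,\tau\sim\mu}\frac1{dk}\sum_pG_{\sigma\tau}(p)=O(\varepsilon).\tag{13}$$
For small $\varepsilon$, (12) and (13) contradict (5). This proves (10).

**Step 5: Integration.** By (9), (10) and the monotonicity of $\operatorname{cov}$,
$$\begin{aligned}\mathbb E_{z\sim\pi}\min\{H(z),2W\}&=\int_0^{2W}(1-\operatorname{cov}(x))\,dx\\&\ge2W\int_0^1\max\{1-y,\eta\}\,dy-O(W/d)\\&=W\big(1+\eta^2-O(1/d)\big).\end{aligned}$$
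The lemma follows with $\kappa=\eta^2/8$ and $d$ large. ∎

### C. Proof of Lemma 3

Condition on all sub-chains. Fix a starting configuration at a terminal, and stop the automaton if it leaves the chain. The construction is symmetric, so we may number the gadgets from this terminal. Call the two tips joined to junctions the *entry* and the *exit* of a gadget.

Stage $i$ ends when the automaton first reaches the net of the exit of gadget $i$, and stage $i+1$ then begins. The wirings, entries and exits of gadgets $1,\dots,i-1$ determine whether stage $i$ begins, and in which configuration. Condition on them.

During stage $i$, the automaton acts as a walker on gadget $i$. A move is an end-to-end passage through a road or spoke. A walker state consists of the configuration at the start of such a passage, together with the identity of the entry.

To verify this, note that the passage is determined by that configuration. Until the next passage, the automaton can only:

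- move in the nets representing the vertex it has reached;
- enter adjacent roads or spokes and turn back;
- if it is at the entry, move through the earlier gadgets.

The only part of the wiring of gadget $i$ that it sees is the pairing at that vertex. The walker's rules are thus independent of this wiring and of the exit. If no further passage occurs, let the walker move back and forth on one edge forever.

The walker has at most $W(2^{5M}+2W)$ states. Since $k=C_2dM$ and $W=34dk$, Lemma 2 applies for large $C_2$.

Let $Z_i$ be the minimum of $2W$ and the walker's cost to reach the exit. Put $Z_i=2W$ if stage $i$ never begins. Lemma 2 holds for all starting states, and the exit has law $\pi$ given the wiring and the entry. Hence
$$\mathbb E[Z_i\mid\text{gadgets }1,\dots,i-1]\ge(1-\kappa)(1+4\kappa)W\ge(1+2\kappa)W .$$
Moreover, $Z_i\in[0,2W]$ is determined by the first $i$ gadgets. Azuma's inequality gives
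$$\mathbb P\Big(\sum_{i=1}^WZ_i<(1+\kappa)W^2\Big)\le e^{-\kappa^2W/2}.$$

A move of cost $x$ contains at least $x$ non-overlapping crossings of sub-chains. So a crossing of the chain contains at least $\sum_iZ_i$ of them. For large $C_2$, the last probability is at most $2^{-7M}$. A union bound over the $2^{5M}$ starting configurations completes the proof. ∎

### D. Proof of Theorem 1

**Size of the chain.** For small $c$, the hypothesis on $M$ ensures that $N\ge12w$. Let $J\ge0$ be the largest integer with $12wW^J\le N$. Let $\ell_0$ be the largest even integer with $12\ell_0W^J\le N$. Then $\ell_0\ge w$ and $\ell_0W^J\ge N/24$. By (3),
$$\ell_J\le W^J\Big(\ell_0+w\,\frac{W+1}{W-1}\Big)\le3\ell_0W^J\le N/4 .$$
Since $W=\Theta(M)$, we also have $J\ge\Omega(\log n/\log M)-O(1)$.

**The terrain.** Draw a chain $\Gamma$ of level $J$ and multiply all coordinates by four. Its layers then lie at heights $0$ and $4$ in $\mathcal S$. One terminal is $s_0$, and we take the other as $s^*$.

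Let $\mathcal C$ be the set of states on the scaled edges of $\Gamma$, and define
$$g(s)=1-\operatorname{dist}(s,\mathcal C).$$
This terrain satisfies Assumption 1. Since $\sqrt2>5/4$, a state is safe exactly when its distance from $\mathcal C$ is $0$ or $1$.

**The agent as an automaton.** Let $\langle s\rangle$ be obtained by rounding each coordinate of $s$ to the nearest multiple of four, with ties rounded down. Every scaled edge within distance one of $s$ has $\langle s\rangle$ as an endpoint. Thus the edges of $\Gamma$ at $\langle s\rangle$ determine whether $s$ is safe and, if it is, the value $g(s)$.

Suppose that adjacent states $s,s'$ have $\langle s\rangle\ne\langle s'\rangle$. Then they differ in a coordinate with residues $2$ and $3$ modulo four. The only scaled edge that can be within distance one of the state with residue $2$ is $\langle s\rangle\langle s'\rangle$. Both states are therefore safe exactly when that edge is present and within distance one of them.

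Fix $\zeta$. Halt the agent just before its first violation, or at time $n^2$. By the preceding observations, it is an automaton on $\Gamma$ with configuration $(t,s_t,m_t)$ and vertex $\langle s_t\rangle$. It has at most $(n^2+1)\,n\,2^M\le2^{5M}$ configurations.

**Multiplying the losses.** There are at most $n\le2^M$ chains at all levels of $\Gamma$. With probability at least $1-2^{-M}$, the conclusion of Lemma 3 holds for all those of positive level. A level-$0$ crossing takes at least $\ell_0^2-1$ steps. By induction, every crossing of $\Gamma$ then takes at least
$$(1+\kappa)^JW^{2J}(\ell_0^2-1)=\Omega\big(n(1+\kappa)^J\big)$$
steps. For a small absolute $c$, this exceeds $cn^{1+c/\log M}$, which is itself at most $n^2$. Reaching $s^*$ safely requires such a crossing. Averaging over $\zeta$ proves the theorem. ∎

### E. Proofs of Corollaries 1 and 2

For Corollary 1, pad the memory to $M'=M+\lceil\log_2n\rceil$ bits. If $M'>n^c$, the conclusion holds. Otherwise, Theorem 1 gives $\Delta\ge cn^{c/\log M'}$, and hence $\log M'\ge c\log n/\log(\Delta/c)$.

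For Corollary 2, use the graph $\Gamma$, with vertices named by their coordinates. It is a subgraph of a two-layer grid, so its degree is at most five. Once its random tape is fixed and its clock is capped at $n^2$, the agent is an automaton as in Section III-D. The last part of the proof of Theorem 1 applies unchanged. ∎
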